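# The Optimal Volume of Honest Confidence Sets for High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence set for the mean $X\beta$ of a linear model is honest if it has the nominal coverage for every $\beta$, with the design held fixed. When the sparsity $s$, the sample size $n$ and the dimension $p>n$ are proportional, the diameter of such a set cannot shrink. We show that its volume radius can, and we determine when. We construct one exactly honest set and bound its volume on Gaussian designs by an explicit formula. For weak signals whose distribution satisfies a regularity condition, no honest set does better. The formula has a phase transition, located at the threshold of approximate message passing for noiseless compressed sensing. This threshold is usually regarded as a computational barrier, but here it binds all procedures. Over bounded sparse signals, the volume radius can tend to zero if and only if $n$ exceeds $2s\log(p/s)$, to first order as $s/p\to0$. Convex sets never achieve this, while $n>s$ suffices if coverage is averaged over the design.

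*Keywords*: adaptive confidence set, approximate message passing, conditional inference, phase transition, sparse linear regression.

## 1 Introduction

We study the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$, $p>n$ and $\sigma$ is known. Two things are asked of a confidence set $\widehat C$ for $\mu=X\beta$. The first is honesty at a level $1-\alpha\in(0,1)$:
$$\inf_{\beta\in\mathbb R^p}\mathbb P_\beta\{X\beta\in\widehat C\}\ge1-\alpha-o(1),\tag{1.2}$$
where $\mathbb P_\beta$ is the law of $y$ with $X$ held fixed. The second is that $\widehat C$ be small when $\beta$ is sparse. We measure size by the volume radius
$$\bar r(\widehat C)=\{\operatorname{vol}(\widehat C)/\operatorname{vol}(\mathbb B_n)\}^{1/n},$$
where $\mathbb B_n$ is the ball of radius $\sqrt n$. The naive $\chi^2$ ball has $\bar r\to\sigma$.

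The theory of honest sets concerns their diameter (Li 1989; Baraud 2004; Robins and van der Vaart 2006; Nickl and van de Geer 2013). For $s$-sparse $\beta$, the normalized diameter can be of order $n^{-1/4}+\sqrt{s\log p/n}$. Zhou, Li and Zhou (2019) point out that this bound is uninformative when $s$ is proportional to $n$. They propose ellipsoids with separate radii for strong and weak signals, and they select and compare these ellipsoids by $\bar r$. Their guarantees on size, however, are again for the diameter. This leaves open how small the volume of an honest set can be, and whether a good choice of shape can exploit sparsity when a ball cannot. Volume is the classical criterion for a normal mean (Tseng and Brown 1997; Efron 2006), but that literature does not treat sparse regression.

We address these questions for Gaussian designs with $n/p\to\delta\in(0,1)$. Suppose that the coefficients have limiting distribution $G$. We construct an honest set, not depending on $G$, whose volume radius is asymptotically at most $r_*$, where
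$$r_*^2=\sigma^2\exp\Big\{-\int_0^{\sigma^2}\frac{dt}{\tau(t)}\Big\}.\tag{1.3}$$
Here $\tau(t)$ is the effective noise variance reached by Bayes approximate message passing (AMP) when the noise variance is $t$. Our main result is a matching lower bound for all honest sets, under two explicit conditions on $G$.

The radius $r_*$ vanishes when $\delta$ exceeds the threshold $\delta_{\rm AMP}(G)$ above which AMP recovers $\beta$ from noiseless data (Krzakala et al. 2012; Donoho, Johnstone and Montanari 2013). It is positive below that threshold. Since exhaustive search recovers $\beta$ once $n>s$ (Wu and Verdú 2012), $\delta_{\rm AMP}$ is normally viewed as a limit on efficient algorithms. Evidence for such limits comes from restricted classes of algorithms (Celentano, Montanari and Wu 2020; Fu et al. 2026). Our lower bound places no restriction on computation, and arises from conditioning on the design. Verzelen and Gassiat (2018) found a different gap between fixed and random designs, in estimating the signal-to-noise ratio.

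The lower bound uses the Thouless–Anderson–Palmer (TAP) free energy, studied for regression by Qiu and Sen (2023), Celentano et al. (2023) and Liu and Yu (2026). Those papers use it to approximate the marginal likelihood. We use it at zero noise, where that approximation can fail completely, and show that it defines a second model that the data cannot rule out.

Section 2 gives the construction, its optimality and the phase transition. Section 3 treats convex sets and coverage averaged over the design. Section 4 discusses limitations. All proofs are in the Appendix.

Throughout, asymptotic statements assume that $X$ has independent $\mathcal N(0,1/n)$ entries and that $n/p\to\delta\in(0,1)$. The columns thus have norm about one. The $o(1)$ in (1.2) may depend on $X$ and must tend to zero in probability. Confidence sets have measurable graphs, and $G$ has compact support. A deterministic sequence $\beta$ *has limit* $G$ if $\|\beta\|_\infty$ is bounded and the empirical distribution of its entries converges weakly to $G$. We write $\mathbb P_G$ for the law of $(X,\beta,y)$ when the $\beta_j$ are drawn from $G$, independently of each other and of $X$. The letter $Z$ denotes an independent standard normal variable or vector, and $c,C$ denote positive constants not depending on $n$.

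## 2 Confidence sets of optimal volume

### 2.1 Preliminaries on state evolution

For $\beta_0\sim G$, let $\operatorname{mmse}(\tau)=\mathbb E\operatorname{Var}(\beta_0\mid\beta_0+\sqrt\tau Z)$, and define
$$T(\tau)=\tau-\frac{\operatorname{mmse}(\tau)}{\delta},\qquad \delta_{\rm AMP}(G)=\sup_{\tau>0}\frac{\operatorname{mmse}(\tau)}{\tau}.$$
For $t>0$, let $\tau(t)$ be the largest solution of $T(\tau)=t$. This completes the definition (1.3).

An *expression* is a formula built from the inputs $u,v,W_1,W_2,\ldots\in\mathbb R^n$ and the all-ones vectors of $\mathbb R^n$ and $\mathbb R^p$. It uses finitely many of the following operations: linear combination with coefficients not depending on $n$, entrywise product, and multiplication by $X$ or $X^{\mathsf T}$. A *row expression* takes values in $\mathbb R^n$. The iterates of AMP with polynomial denoisers are expressions, and their state evolution (Bayati and Montanari 2011; Bayati, Lelarge and Montanari 2015) gives the following.

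**Lemma 1.** *Suppose $\beta$ has limit $G$, and let $t,\eta>0$. There is a row expression $\Phi(v)$ such that $n^{-1}\|\Phi(\mu+\sqrt tZ)-\mu\|^2$ converges in $L^1$ to a constant smaller than $t-t^2/\tau(t)+\eta$.*

### 2.2 Method of construction

For a row expression $\Phi$, put
$$S_\Phi(u,v)=n^{-1}\,\mathbb E_W\|\Phi(u,v,W)\|^2,$$
where the $W_i$ are independent standard normal vectors. Let $S_1,S_2,\ldots$ enumerate these statistics for the expressions with integer coefficients. For a candidate mean $u$, let $Y\sim\mathcal N_n(u,\sigma^2I_n)$, and let $\pi_k(u)$ be the smaller of
$$\mathbb P_Y\{S_k(u,Y)\le S_k(u,y)\}\quad\text{and}\quad \mathbb P_Y\{S_k(u,Y)\ge S_k(u,y)\}.$$
Our confidence set is
$$\widehat C_*=\{u\in\mathbb R^n:\ \pi_k(u)>\alpha2^{-k-1}\text{ for all }k\ge1\}.\tag{2.1}$$
It needs neither sample splitting nor knowledge of the sparsity. Every point of $\widehat C_*$ resembles the true mean in the following sense.

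**Lemma 2.** *Suppose $\beta$ has limit $G$. For every row expression $\Phi$,*
$$\sup_{u\in\widehat C_*}|S_\Phi(u,y)-S_\Phi(\mu,y)|=o_p(1).$$

The proof extrapolates in the noise variance, an idea of Cook and Stefanski (1994).

### 2.3 Adaptation of the volume

By Lemmas 1 and 2, AMP denoises every point of $\widehat C_*$ as well as it denoises $\mu$, even at noise levels below $\sigma^2$. A set with this property must have small volume.

**Theorem 1.** *For every $n$, $X$ and $\beta$, we have $\mathbb P_\beta\{X\beta\in\widehat C_*\}\ge1-\alpha$. If $\beta$ has limit $G$, and also under $\mathbb P_G$,*
$$\bar r(\widehat C_*)\le r_*+o_p(1).$$

### 2.4 Optimality

The lower bound requires two conditions.

- **(A)** $T$ has a zero $\tau_\circ>0$, and $T'>0$ on $[\tau_\circ,\infty)$.
- **(B)** $G$ is supported in an interval of length $b$, where $b^2<2\sqrt\delta\,\sigma^2$.

Condition (A) says that noiseless AMP stops at a positive error and that its fixed point varies smoothly with the noise. Condition (B) says that the signals are individually weak. The ratio $\|\mu\|^2/(n\sigma^2)$ is still of constant order.

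**Theorem 2.** *Assume (A) and (B). Then $r_*>0$. For every $\widehat C$ satisfying (1.2) and every $r<r_*$,*
$$\limsup_{n\to\infty}\mathbb P_G\{\bar r(\widehat C)\le r\}<1.$$

Thus $r_*$ is the smallest constant for which the bound of Theorem 1 can hold, at every level $\alpha$. Theorem 2 follows from the existence of a second model, in which $\beta$ depends on $X$.

**Theorem 3.** *Assume (A) and (B), and let $r<r_*$. There are laws $\mathbb P^\sharp$ for $(X,\beta,y)$, satisfying (1.1) with $\varepsilon$ independent of $(X,\beta)$, with the following properties.*

1. *If $E_n$ are events determined by $(X,y)$ and $\mathbb P_G(E_n)\to0$, then $\mathbb P^\sharp(E_n)\to0$.*
2. *For all sets $\widehat C=\widehat C(X,y)$, $\ \mathbb P^\sharp\{X\beta\in\widehat C,\ \bar r(\widehat C)\le r\}\to0$.*

*Remark 1.* If $G(\{0\})>1-\delta$, then under $\mathbb P_G$ the mean lies, with high probability, in a known finite union of proper subspaces. A Bayesian credible set can then have volume zero. An honest set must also cover the mean under $\mathbb P^\sharp$, where it is spread out in all $n$ dimensions.

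*Remark 2.* We draw the mean under $\mathbb P^\sharp$ from the exponential of the TAP free energy at zero noise. We then show that this function solves the heat equation up to a potential of order one, although its logarithm is of order $n$. Several tools are borrowed:

- Kac–Rice analysis and planting of TAP solutions (Fan, Mei and Montanari 2021; Huang 2024).
- Local convexity by Gaussian comparison (Celentano et al. 2023).
- Second moments conditional on a TAP solution (Ding and Sun 2019), with a concentration argument of Talagrand (2003).
- Following TAP solutions along a diffusion, as in sampling algorithms (El Alaoui, Montanari and Sellke 2022; Huang, Montanari and Pham 2024; Davies et al. 2026).
- A Gronwall argument modelled on the relative entropy method of Yau (1991).

### 2.5 The phase transition

**Corollary 4.** *If $\delta>\delta_{\rm AMP}(G)$, then $\bar r(\widehat C_*)=o_p(1)$ under $\mathbb P_G$, for every $\sigma$. If $G$ has two support points and $\delta<\delta_{\rm AMP}(G)$, then (A) holds. In that case, under (B), no honest set has $\bar r=o_p(1)$.*

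Now let $s/p\to\rho\in(0,1)$, fix $b_0>0$, and put $\mathscr B(s,b_0)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_\infty\le b_0\}$. Say that $\widehat C$ *shrinks* if
$$\sup_{\beta\in\mathscr B(s,b_0)}\mathbb E_X\mathbb P_\beta\{\bar r(\widehat C)>\eta\}\to0\quad\text{for every }\eta>0.$$
Let $M(\rho)$ be the supremum of $\delta_{\rm AMP}(G)$ over all $G$ with $G(\{0\})\ge1-\rho$. Let $M_2(\rho)$ be the value of $\delta_{\rm AMP}$ at the Bernoulli$(\rho)$ law.

**Corollary 5.** *If $\delta>M(\rho)$, then $\widehat C_*$ shrinks. If $\delta<M_2(\rho)$, no honest set shrinks. Both $M(\rho)$ and $M_2(\rho)$ equal $(2+o(1))\rho\log(1/\rho)$ as $\rho\to0$.*

## 3 Competing methods

### 3.1 Convex confidence sets

Balls and the ellipsoids of Zhou, Li and Zhou (2019) are convex. The next result shows that no such set attains the conclusion of Corollary 4. Applied to convex hulls, it also shows that the normalized diameter of an honest set cannot tend to zero.

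**Theorem 6.** *Suppose $G$ is not a point mass. If $\widehat C$ is convex and satisfies (1.2), then $\liminf_n\mathbb P_G\{\bar r(\widehat C)>c\}>0$ for some $c>0$.*

### 3.2 Coverage averaged over the design

If coverage is required only on average over $X$, the AMP threshold is no longer a barrier.

**Theorem 7.** *There is a set $\widetilde C$ with $\inf_{\beta}\mathbb E_X\mathbb P_\beta\{X\beta\in\widetilde C\}\ge1-\alpha$ such that $\bar r(\widetilde C)=o_p(1)$ under $\mathbb P_G$ whenever $G(\{0\})>1-\delta$.*

Consider weak Bernoulli signals with $\rho<\delta<M_2(\rho)$, a range that is nonempty for small $\rho$. There the volume radius can vanish under averaged coverage but not under (1.2). The set $\widetilde C$ works by learning the distribution of the coefficients, as in empirical Bayes regression (Fan et al. 2026). Theorem 3 shows that their sparsity cannot be certified once they may depend on the design.

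## 4 Discussion

At linear sparsity, a nonconvex honest set can have a volume radius of smaller order than that of every honest ellipsoid. For weak two-valued signals, this happens above the noiseless AMP threshold and not below it. Below the threshold, (1.3) is the exact optimum.

The lower bound is proved only under (A) and (B). We expect that some condition like (B) is needed, because exhaustive search can outperform AMP when the signals are strong. Removing the monotonicity requirement from (A), at least for the positivity of the optimal radius, would show that the threshold in Corollary 5 equals $M(\rho)$ for every $\rho$.

The upper bound assumes bounded coefficients and gives no rate of convergence. Its proof uses only finitely many of the tests in (2.1) for any prescribed accuracy, but we do not claim that the resulting procedure is practical.

## A Proofs

### A.1 The upper bound

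If $\|\beta\|_\infty$ is bounded, then every expression $\Phi$ satisfies
$$n^{-1}\mathbb E\|\Phi(\mu,y,W)\|^2=O(1),\tag{A.1}$$
where the expectation includes $X$. To see this, substitute $\mu=X\beta$ and $y=X\beta+\varepsilon$. Then $\|\Phi\|^2$ is a finite linear combination of sums over labellings of a bipartite tree. Each edge carries an entry of $X$, and each vertex carries a monomial in entries of $\beta,\varepsilon,W$. A labelling has nonzero expectation only if each entry of $X$ that occurs does so at least twice. For a tree with $e$ edges, such a labelling has at most $e/2+1$ distinct labels and contributes $O(n^{-e/2})$. This proves (A.1).

Applied to entrywise powers of $\Phi$, (A.1) bounds all its empirical moments. In particular, $n^{-1}\|\Phi\|^2$ is uniformly integrable.

**Proof of Lemma 1.** Put $v=\mu+\sqrt tZ$, $m^0=0$, $z^0=v$ and $\tau_0=t+\mathbb E\beta_0^2/\delta$. For functions $g_k$, and with $H_k=\beta_0+\sqrt{\tau_k}Z$, define
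$$m^{k+1}=g_k(m^k+X^{\mathsf T}z^k),\qquad z^{k+1}=v-Xm^{k+1}+\delta^{-1}\mathbb E[g_k'(H_k)]\,z^k,$$
$$\tau_{k+1}=t+\delta^{-1}\mathbb E\{g_k(H_k)-\beta_0\}^2.$$
For Lipschitz $g_k$, state evolution gives $\|z^k\|^2/n\to\tau_k$ and $\langle z^k,Z\rangle/n\to\sqrt t$ in probability (Bayati and Montanari 2011; Berthier, Montanari and Nguyen 2020).

The same holds for polynomial $g_k$. Indeed, clip their arguments to $[-N,N]$. The resulting Lipschitz constants are polynomial in $N$. By (A.1), the clipping error along the unclipped iterates decays faster than any power of $N$ in normalized $L^2$, uniformly in $n$. So do the changes in the scalar coefficients. Induction on $k$, followed by $N\to\infty$, proves the claim.

With posterior means as denoisers, $\tau_k$ decreases to $\tau(t)$. Polynomials are dense in $L^2$ of the law of $H_k$, so polynomial denoisers can bring $\tau_k$ arbitrarily close to $\tau(t)$. The expression $\Phi=v-(t/\tau_k)z^k$ then has limiting error $t-t^2/\tau_k$. Uniform integrability gives convergence in $L^1$. ∎

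**Proof of Lemma 2.** By polarization, every $S_\Phi$ is a finite linear combination of the $S_k$. Write $\bar S_\Phi(u)=\mathbb E_ZS_\Phi(u,u+\sigma Z)$.

Call $R(u)=n^{-1}\mathbb E_W\|\Psi(u,W)\|^2$ a one-argument statistic; $\bar S_\Phi$ is an example. The function $R_t(u)=\mathbb E_ZR(u+\sqrt tZ)$ is a polynomial in $t$ of bounded degree. Lagrange interpolation therefore gives constants $c_j$, not depending on $n$, such that
$$R(u)=\sum_{j=0}^Lc_jR_{j^2+\sigma^2}(u).\tag{A.2}$$

If $\Psi$ has integer coefficients, then $(u,v)\mapsto R_{j^2}(v)$ is one of the $S_k$. A nonzero, nonnegative polynomial $S$ of degree at most $q$ in a Gaussian vector satisfies $\mathbb P\{S\le x\,\mathbb ES\}\le Cqx^{1/q}$ (Carbery and Wright 2001). Hence $R_{j^2+\sigma^2}(u)\le CR_{j^2}(y)$ for all $u\in\widehat C_*$. By (A.1), (A.2) and polarization, every one-argument statistic is $O_p(1)$ uniformly on $\widehat C_*\cup\{\mu\}$.

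By the chain rule, $n\nabla_vS_\Phi=\mathbb E_W\Phi'$ for some row expression $\Phi'$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_Z S_\Phi(u,u+\sigma Z)\le\sigma^2\bar S_{\Phi'}(u)/n.$$
Chebyshev's inequality, the definition (2.1) and polarization now yield
$$\sup_{u\in\widehat C_*\cup\{\mu\}}|S_\Phi(u,y)-\bar S_\Phi(u)|=o_p(1).\tag{A.3}$$

Apply (A.3) to the statistics $R_{j^2}(v)$. By (A.2), $R(u)=\sum_jc_jR_{j^2}(y)+o_p(1)$ uniformly on $\widehat C_*\cup\{\mu\}$, and the sum does not depend on $u$. Take $R=\bar S_\Phi$ and use (A.3) again. ∎

**Proof of Theorem 1.** Under $\mathbb P_\beta$, the event $\pi_k(\mu)\le\alpha2^{-k-1}$ has probability at most $\alpha2^{-k}$. This proves honesty.

For the volume, it suffices to treat deterministic $\beta$. Condition on the data. The set $\widehat C_*$ lies in a ball of radius $O_p(\sqrt n)$ by Lemma 2. If its volume is positive, let $U$ be uniform on it. Let $e(\lambda)$ be the minimum mean squared error per coordinate for estimating $U$ from $U+\lambda^{-1/2}W_1$. This function is nonincreasing and is $O_p(1)$.

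For $0<t<\sigma^2$, consider
$$Y_t(u)=u+(t/\sigma^2)(y-u)+(t-t^2/\sigma^2)^{1/2}W_1.$$
Given $y$, observing $Y_t(U)$ is equivalent to observing $U$ at precision $\lambda_t=1/t-1/\sigma^2$. Unconditionally, $Y_t(\mu)-\mu$ is $\mathcal N_n(0,tI_n)$ and independent of $X$. Apply Lemma 2 to $\Phi(Y_t(u))-u$, with $\Phi$ from Lemma 1. This gives
$$e(\lambda_t)\le t-t^2/\tau(t)+o_p(1).$$

The differential entropy of $U$ is $\log\operatorname{vol}(\widehat C_*)$, and it is at most that of $U+\lambda^{-1/2}W_1$. By the I-MMSE identity (Guo, Shamai and Verdú 2005), the latter equals
$$\frac n2\log\frac{2\pi \mathrm e}\lambda+\frac n2\int_0^\lambda e(\lambda')\,d\lambda'.$$
Take $\lambda=\lambda_{t_0}$ and bound the integral by Riemann sums. Since $\operatorname{vol}(\mathbb B_n)^{2/n}\to2\pi\mathrm e$,
$$\bar r(\widehat C_*)^2\le\frac{\sigma^2}{1-t_0/\sigma^2}\exp\Big\{-\int_{t_0}^{\sigma^2}\frac{dt}{\tau(t)}\Big\}+o_p(1).$$
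Let $t_0\downarrow0$. ∎

### A.2 TAP states

In Sections A.2–A.4 we assume (A) and (B), and $n$ is large. We define $T$ with $n/p$ in place of $\delta$. For $t\in[0,\sigma^2]$, we define $\tau=\tau(t)$ by inverting $T$ near the branch in (A). This function converges uniformly to the original one. Put
$$\kappa=T'(\tau),\qquad \ell=nt/\tau.$$
Both $\tau$ and $\kappa$ lie in $[c,C]$. All estimates below are uniform in $t$.

Let $f$ be the density of $\beta_0+\sqrt\tau Z$, and set
$$\psi=-f'/f,\qquad m(h)=h-\tau\psi(h),\qquad d=m'=1-\tau\psi',\qquad a=\tau\psi^2.$$
Here $m$ is the posterior mean and $\tau d$ is the posterior variance. Thus $0<d\le b^2/(4\tau)$, and $m$ and its derivatives are bounded. With expectations under $f$,
$$p\,\mathbb Ed=n-\ell,\quad p\,\mathbb Ed^2=n(1-\kappa),\quad \mathbb Ea=\mathbb E(1-d),\quad \mathbb Ea^2=3\mathbb E[a(1-d)].\tag{A.4}$$
The first identity is $T(\tau)=t$. The second is $\operatorname{mmse}'=\mathbb Ed^2$ (Guo et al. 2011). The last two follow by integration by parts.

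For $h\in\mathbb R^p$, apply these functions entrywise. Write $d_j=d(h_j)$, $a_j=a(h_j)$, $D=\operatorname{diag}(d_j)$ and
$$\Delta_1=\sum_jd_j-p\mathbb Ed,\qquad \Delta_2=\sum_jd_j^2-p\mathbb Ed^2,\qquad \Delta_a=\sum_ja_j-p\mathbb Ea.$$
A *state over $y$ at time $t$* is a triple $\omega=(X,h,\xi)$, with $\xi\in\mathbb R^n$, that solves the TAP equations
$$\psi(h)-X^{\mathsf T}\xi=0,\qquad Xm(h)+t\xi=y.\tag{A.5}$$
Put $A=(I-D)/\tau$ and $B=XD^{1/2}$. The Jacobian of (A.5) in $(h,\xi)$, and a symmetric version of it, are
$$J=\begin{pmatrix}A&-X^{\mathsf T}\\XD&tI\end{pmatrix},\qquad K=\begin{pmatrix}A&-B^{\mathsf T}\\-B&-tI\end{pmatrix}.$$
We have $\det J=(-1)^n\det K$. If $J$ is invertible, the state is locally a smooth function of $(t,y)$, and
$$\operatorname{div}_y\xi=\operatorname{tr}_{22}J^{-1}=-\operatorname{tr}_{22}K^{-1},$$
where $\operatorname{tr}_{22}$ is the trace of the lower right block.

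Equations (A.5) say that $(h,\xi)$ is a critical point of
$$\sum_j\log f(h_j)-\langle\xi,y-Xh\rangle+\frac t2\|\xi\|^2-\frac\tau2\|X^{\mathsf T}\xi\|^2+\frac{p-n}2\log(2\pi\tau)+\frac{n-\ell}2.$$
The critical value is
$$F=\sum_j\log f(h_j)+\frac12\sum_ja_j-\frac t2\|\xi\|^2+\frac{p-n}2\log(2\pi\tau)+\frac{n-\ell}2.\tag{A.6}$$
Stationarity, together with $\partial_\tau f=f''/2$ and $\tau'(t)=1/\kappa$, gives
$$\nabla_yF=-\xi,\qquad \partial_tF=\frac{\|\xi\|^2}2-\frac n{2\tau}+\frac{\Delta_1}{2\kappa\tau}.$$
Therefore
$$\Big(\partial_t-\frac12\nabla_y^2\Big)e^F=\mathcal E\,e^F,\qquad \mathcal E=\frac12\Big(\operatorname{div}_y\xi-\frac n\tau+\frac{\Delta_1}{\kappa\tau}\Big),\tag{A.7}$$
where $\nabla_y^2$ is the Laplacian.

Define $x$ by $\|\xi\|^2=n/\{\tau(1+x)\}$. Let $\nu_h$ be the empirical distribution of $h$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Fix a small $\eta>0$. A state is *good* if
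$$\mathcal W_2(\nu_h,f)<\eta,\qquad |x|<\eta,\tag{A.8}$$
and also $\|X\|<C_0$ and $\sigma_{\min}(K)>c_0$. The constants $c_0,C_0$ come from Lemma 3 below. Let $\mathcal G_t$ be the set of good states. Define $\mathcal G_t^\circ\subset\mathcal G_t$ in the same way, with $\eta/2$ and $2c_0$ in place of $\eta$ and $c_0$. Constants multiplying $\eta$ will not depend on $\eta$.

On $\mathcal G_t$ we have $F=\bar F(t)+O(\eta n)$, where
$$\bar F(t)=p\,\mathbb E\log f+\frac{p-n}2\log(2\pi\tau)+\frac{p-\ell}2.$$
The partial derivative of this expression in $\tau$ vanishes, by (A.4) and de Bruijn's identity $\partial_\tau\mathbb E\log f=-\mathbb E\psi^2/2$. Hence
$$\bar F(0)-\bar F(\sigma^2)=\frac n2\int_0^{\sigma^2}\frac{dt}{\tau(t)}.\tag{A.9}$$

Finally, define a measure $\Pi_t$ on $\mathcal G_t$ by
$$\int\varphi\,d\Pi_t=\mathbb E_X\int_{\mathbb R^n}\ \sum_{\omega\in\mathcal G_t\text{ over }y}e^{F(\omega)}\varphi(\omega)\,dy.$$

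### A.3 Estimates at a fixed time

Fix $(h,\xi)$ satisfying (A.8). We use two laws for $X$: the original law, and the *conditioned law* given $X^{\mathsf T}\xi=\psi(h)$. Rotate $\mathbb R^n$ so that $\xi$ points along the first axis. Under both laws, the last $n-1$ rows form a matrix $\widetilde X$ of independent $\mathcal N(0,1/n)$ entries. Under the conditioned law, the first row is $\psi(h)^{\mathsf T}/\|\xi\|$.

**Lemma 3.** *There are $c_0,C_0$ such that the following holds for all small $\eta$. Under either law, with probability at least $1-Ce^{-cn}$, we have $\|X\|<C_0$, $\sigma_{\min}(K)>2c_0$ and $\det J>0$.*

*Proof.* The bound on $\|X\|$ is standard. We first show that, with the stated probability,
$$BB^{\mathsf T}\succeq cI,\qquad A+B^{\mathsf T}B/(t+c)\succeq cI.\tag{A.10}$$

For a large constant $N$, the set $\mathcal J=\{j:|h_j|\le N\}$ has at least $(1+c)n$ elements, and $d_j\ge c$ on it. The first row of $X_{\mathcal J}$ has norm at least $c$. Rotate the columns of $X_{\mathcal J}$ so that this row has a single nonzero entry. The result is block triangular, with an $(n-1)\times(|\mathcal J|-1)$ Gaussian block whose smallest singular value is at least $c$. This gives the first inequality.

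For the second, let $\gamma>0$ be small, $\eta\le\gamma$ and $\theta=t/\tau+\gamma$. It suffices to exclude unit vectors $v$ with
$$\|\widetilde XD^{1/2}v\|<\{\theta(\lambda^2-1+\gamma)\}^{1/2},\qquad \lambda:=\|D^{1/2}v\|\ge\sqrt{1-\gamma}.$$
By Gordon's inequality (Thrampoulidis, Oymak and Hassibi 2015), the probability that such a $v$ exists is at most twice the probability that some unit $v$ with $\lambda\ge\sqrt{1-\gamma}$ satisfies
$$\lambda\|g'\|-\langle g,D^{1/2}v\rangle\le\{n\theta(\lambda^2-1+\gamma)\}^{1/2}.$$
Here $g\in\mathbb R^p$ and $g'\in\mathbb R^{n-1}$ are independent standard normal vectors.

Put $k=D^{1/2}g/\sqrt n$. By (A.4), outside an exponentially small event, $\|g'\|^2/n$, $\|k\|^2$ and $\|D^{1/2}k\|^2$ are within $O(\gamma)$ of $1$, $1-\theta$ and $1-\kappa$. The last display then implies
$$\|v-\lambda k\|^2\le1-2\lambda^2+2\lambda\{\theta(\lambda^2-1+\gamma)\}^{1/2}+\lambda^2(1-\theta)+O(\gamma)\le C\gamma,$$
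because $2\lambda\{\theta(\lambda^2-1+\gamma)\}^{1/2}\le\theta\lambda^2+\lambda^2-1+\gamma$. Applying $D^{1/2}$ gives $\lambda\le\lambda\sqrt{1-\kappa}+O(\sqrt\gamma)$, which is impossible for small $\gamma$. This proves (A.10).

Now let $(v,w)$ be a unit vector with $\|K(v,w)\|=\epsilon\le1$. Then $Bv=-tw+O(\epsilon)$ and $v^{\mathsf T}Av+t\|w\|^2=O(\epsilon)$. The second inequality in (A.10) gives $\|v\|^2=O(\epsilon)$. Since $B^{\mathsf T}w=Av+O(\epsilon)$, the first gives $\|w\|^2=O(\epsilon)$. Hence $\epsilon\ge c$.

By the same argument, $K$ stays invertible as we add multiples of $I$ to $A$ until $A\succ0$. At that point the Schur complement $-tI-BA^{-1}B^{\mathsf T}$ is negative definite. So $\det K$ has sign $(-1)^n$. ∎

Let $\chi$ be a smooth function equal to $1/z$ for $|z|\ge c_0$, and define
$$\mathsf L=\operatorname{tr}\log(|K|\vee c_0),\qquad \mathsf V=-\operatorname{tr}_{22}\chi(K).$$
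On $\mathcal G_t$, these equal $\log|\det J|$ and $\operatorname{div}_y\xi$.

**Lemma 4.** *Under the conditioned law, $\mathsf L-\mathbb E\mathsf L$ and $\mathsf V-\mathbb E\mathsf V$ are sub-Gaussian with bounded variance proxies, and*
$$\mathbb E\mathsf L=(n-p)\log\tau+\ell-n-(1+O(\eta))\frac{\Delta_1^2}{2n\kappa}+O(1),$$
$$\mathbb E\mathsf V=\frac n\tau-\frac{\Delta_1}{\kappa\tau}+O\Big(1+\frac{\Delta_1^2+\Delta_2^2}n\Big).$$

*Proof.* Both functions are $C$-Lipschitz in $X$ for the nuclear norm $\|\cdot\|_*$. For $\mathsf L$, this follows from Lidskii's inequality. For $\mathsf V$, use $\|e^{i\vartheta K}-e^{i\vartheta K'}\|_*\le|\vartheta|\,\|K-K'\|_*$ and $\int|\vartheta\hat\chi(\vartheta)|\,d\vartheta<\infty$. They are therefore $C\sqrt n$-Lipschitz for the Frobenius norm, and Gaussian concentration applies under both laws. The two laws differ in one row, so the means differ by $O(1)$. We may thus compute under the original law.

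Let $J(t')$ be $J$ with lower right block $t'I$. Expand its determinant in principal minors, using $\mathbb E\det(X_{\mathcal J}^{\mathsf T}X_{\mathcal J})=n!/\{(n-k)!\,n^k\}$ for $|\mathcal J|=k\le n$. Writing $[w^n]$ for the coefficient of $w^n$, we get
$$\mathbb E\det J(t')=\tau^{n-p}\frac{n!}{n^n}\,[w^n]\ e^{nt'w/\tau}\prod_j(1-d_j+d_jw).$$
Define $\Lambda$ by $e^{\Lambda(z)}=e^{\ell(e^z-1)-nz}\prod_j(1-d_j+d_je^z)$. By Cauchy's formula, for real $z$,
$$\mathbb E\det J=\tau^{n-p}\frac{n!\,e^\ell}{2\pi n^n}\int_{-\pi}^\pi e^{\Lambda(z+i\vartheta)}\,d\vartheta.\tag{A.11}$$
Differentiating in $t'$ at $t'=t$ inserts the factor $(n/\tau)e^{z+i\vartheta}$.

By (A.4),
$$\Lambda(0)=0,\qquad\Lambda'(0)=\Delta_1,\qquad\Lambda''(0)=n\kappa+\Delta_1-\Delta_2.$$
Also $\Lambda'''=O(n)$ in a fixed complex neighborhood of zero, and $\Delta_1,\Delta_2=O(\eta n)$. So $\Lambda'$ has a real zero $z_*$ with $\Lambda''(z_*)\asymp n$ and
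$$z_*=-\frac{\Delta_1}{n\kappa}+O\Big(\frac{\Delta_1^2+|\Delta_1\Delta_2|}{n^2}\Big),\qquad \Lambda(z_*)=-(1+O(\eta))\frac{\Delta_1^2}{2n\kappa}.$$

For every real $q$,
$$|1-q+qe^{i\vartheta}|^2=1-2q(1-q)(1-\cos\vartheta)\le e^{-2q(1-q)(1-\cos\vartheta)}.$$
Taking $q=d_je^{z_*}/(1-d_j+d_je^{z_*})$ and multiplying over $j$ gives
$$|e^{\Lambda(z_*+i\vartheta)}|\le\exp\{\Lambda(z_*)-\Lambda''(z_*)(1-\cos\vartheta)\}.$$
Near $\vartheta=0$, we have $\Lambda(z_*+i\vartheta)=\Lambda(z_*)-\Lambda''(z_*)\vartheta^2/2+O(n|\vartheta|^3)$. The integral in (A.11) is therefore of exact order $n^{-1/2}e^{\Lambda(z_*)}$. Inserting $e^{i\vartheta}$ multiplies it by $1+O(1/n)$, because the leading odd term integrates to zero. With Stirling's formula,
$$\mathbb E\det J\asymp\tau^{n-p}e^{\ell-n+\Lambda(z_*)},\qquad \frac{\mathbb E\,\partial_{t'}\det J}{\mathbb E\det J}=\frac n\tau e^{z_*}+O(1).\tag{A.12}$$

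On the event of Lemma 3, $\det J=e^{\mathsf L}$ and $\partial_{t'}\det J=e^{\mathsf L}\mathsf V$. Everywhere, $|\det J|\le e^{\mathsf L}$, $|\partial_{t'}\det J|\le Cne^{\mathsf L}$ and $|\mathsf V|\le Cn$. Concentration gives $\mathbb Ee^{2\mathsf L}\le Ce^{2\mathbb E\mathsf L}$. By Cauchy–Schwarz, the exceptional event is negligible, the first quantity in (A.12) is of exact order $e^{\mathbb E\mathsf L}$, and the second is $\mathbb E\mathsf V+O(1)$. ∎

We next compare $\Pi_t$ with a probability measure $\mathsf R_t$ on states. Under $\mathsf R_t$:

- the $h_j$ are independent with density $f$;
- independently, $x$ has density proportional to $e^{-c_1nx^2}$ on $[-1/2,1/2]$, for a small constant $c_1$;
- the direction of $\xi$ is uniform;
- given $(h,\xi)$, the matrix $X$ has the conditioned law.

**Lemma 5.** *For small $\eta$, we have $\Pi_t(E)\le C\,\mathsf R_t(E)^c$ for all events $E$. Moreover,*
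$$c\le\Pi_t(\mathcal G_t)\le C,\qquad \int e^{c|\mathcal E|}\,d\Pi_t\le C,\qquad \Pi_t(\mathcal G_t\setminus\mathcal G_t^\circ)\le Ce^{-cn}.$$

*Proof.* Let $\phi_\xi$ be the density of $X^{\mathsf T}\xi$. The Kac–Rice formula gives
$$\int\varphi\,d\Pi_t=\iint e^F\phi_\xi(\psi(h))\ \mathbb E\big[\varphi\,1_{\mathcal G_t}|\det J|\ \big|\ X^{\mathsf T}\xi=\psi(h)\big]\,dh\,d\xi.$$
To justify it, take $\varphi$ continuous with compact support in the open set defined by the inequalities for goodness. Replace the zero in (A.5) by a vector $z$. The area formula gives the corresponding identity for almost every $z$. Both sides are continuous in $z$, so it holds at $z=0$. It then extends to all nonnegative measurable $\varphi$.

Now
$$\phi_\xi(\psi(h))=\Big\{\frac{\tau(1+x)}{2\pi}\Big\}^{p/2}\exp\Big\{-\frac{1+x}2\sum_ja_j\Big\},$$
and the radial part of $d\xi$ is of exact order $\sqrt n\,[2\pi\mathrm e/\{\tau(1+x)\}]^{n/2}dx$. Multiply these by $e^F$ from (A.6), and by the factor $\tau^{n-p}e^{\ell-n}$ from Lemma 4. The powers of $\tau$ and $2\pi$ cancel. What remains is $\sqrt n\prod_jf(h_j)$ times the exponential of
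$$\frac12\Big\{-x\sum_ja_j+\frac{\ell x}{1+x}+(p-n)\log(1+x)\Big\}.$$
Expand this in $x$, using $p\mathbb Ea=p-n+\ell$. On $\mathcal G_t$ we obtain
$$\frac{d\Pi_t}{d\mathsf R_t}\asymp\exp\{\Theta+\mathsf L-\mathbb E(\mathsf L\mid h,\xi)\},$$
where
$$\Theta=c_1nx^2-\frac{x\Delta_a}2-\frac{(p-n+2\ell)x^2}4-\frac{\Delta_1^2}{2n\kappa}+O(\eta)\Big(nx^2+\frac{\Delta_1^2}n\Big).$$

Put $V=2(p-n+2\ell)-n\kappa$. Completing the square in $\Delta_1$ gives
$$\Theta\le-\frac x2\sum_j(a_j+d_j-1)-\frac{Vx^2}8+(c_1+C\eta)nx^2.$$
The summands are independent, centered and sub-exponential. By (A.4), their total variance is
$$p\,\mathbb E(a+d-1)^2=V-\ell-p\,\mathbb E[ad]\le V-cn.$$
For $1<q\le2$ and $|x|<\eta$, the expectation over $h$ of $e^{q\Theta}$, restricted to (A.8), is therefore at most
$$\exp\Big[\frac{x^2}8\big\{q^2(V-cn)-qV+C(c_1+\eta)n\big\}\Big].$$
This is at most one if $q-1$, $c_1$ and $\eta$ are small. By Lemma 4, $d\Pi_t/d\mathsf R_t$ is then bounded in $L^q(\mathsf R_t)$. Hölder's inequality gives the first assertion.

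With $\mathsf R_t$-probability at least $c$, the state is good, $|x|\le n^{-1/2}$, $|\Delta_1|+|\Delta_a|\le C\sqrt n$, and $\mathsf L$ is within $C$ of its conditional mean. The density is at least $c$ there, so $\Pi_t(\mathcal G_t)\ge c$.

By (A.7) and Lemma 4, on $\mathcal G_t$,
$$|\mathcal E|\le|\mathsf V-\mathbb E(\mathsf V\mid h,\xi)|+C\{1+(\Delta_1^2+\Delta_2^2)/n\}.$$
Under $\mathsf R_t$, the right side has a bounded exponential moment on (A.8), by Lemma 4 and Hoeffding's inequality. Hölder's inequality transfers this to $\Pi_t$.

Finally, $\mathsf R_t(\mathcal G_t^\circ)\ge1-Ce^{-cn}$. For the conditions on $X$, this is Lemma 3. For the Wasserstein condition, write $h_j=\beta_j+\sqrt\tau Z_j$. Apply Sanov's theorem to the pairs $(\beta_j,Z_j)$, and Cramér's bound to their second moments. ∎

**Lemma 6.** *At $t=\sigma^2$ there is at most one state for each $(X,y)$. If $E_n$ are events determined by $(X,y)$ and $\mathbb P_G(E_n)\to0$, then $\Pi_{\sigma^2}(E_n)\to0$.*

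*Proof.* By (B), $0<d<1$, so $m$ and $\psi$ are strictly increasing. Two solutions of (A.5) satisfy
$$\langle\psi(h)-\psi(h'),\,m(h)-m(h')\rangle=-t\|\xi-\xi'\|^2,$$
and hence coincide.

Let $q_X(y)$ be the density of $y$ given $X$ under $\mathbb P_G$. Fix $(h,\xi)$ satisfying (A.8). Let $u$ have independent coordinates, with $u_j$ distributed as $\beta_0-m(h_j)$ given $\beta_0+\sqrt\tau Z=h_j$. Bayes' formula, (A.5) and (A.6) give
$$q_X(y)e^{-F}=(\tau/t)^{n/2}e^{(\ell-n)/2}\,\mathbb E_u\exp\Big\{\frac{\|u\|^2}{2\tau}-\frac{\|Xu\|^2}{2t}\Big\}.$$
Use $z-1-\log z\ge0$ with $z=(t+\|u\|^2/n)/\tau$. The right side is then at least $L(\widetilde X)=\mathbb E_u[w_uL_u]$, where
$$w_u=\exp\Big\{-\frac{\langle\psi(h),u\rangle^2}{2t\|\xi\|^2}\Big\},\qquad L_u=\Big(1+\frac{\|u\|^2}{nt}\Big)^{(n-1)/2}e^{-\|\widetilde Xu\|^2/(2t)}.$$

We have $\mathbb E_{\widetilde X}L_u=1$ and $w_u\le1$. Jensen's inequality gives $\mathbb E_uw_u\ge c$. For an independent copy $u'$, Gaussian integration gives
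$$\mathbb E_{\widetilde X}L_uL_{u'}=\Big\{1-\frac{\langle u,u'\rangle^2}{(nt+\|u\|^2)(nt+\|u'\|^2)}\Big\}^{-(n-1)/2}\le\exp\frac{\langle u,u'\rangle^2}{2nt^2}.$$
By Hoeffding's lemma, $\langle u,u'\rangle$ is sub-Gaussian with variance proxy $pb^4/4$. By (B), this is at most $(1-c)nt^2$. Writing $\Sigma=\mathbb E_u[w_uL_uuu^{\mathsf T}]/L$, we conclude that
$$\mathbb EL\ge c,\qquad\mathbb EL^2\le C,\qquad\mathbb E\big[L^2\|\Sigma\|_F^2\big]\le Cn.$$
The Paley–Zygmund and Markov inequalities give a set $\mathcal A$ of matrices, of probability at least $c$, on which $L\ge c$, $\|\Sigma\|_F\le C\sqrt n$ and $\|\widetilde X\|\le C$.

Suppose $\widetilde X\in\mathcal A$ and $\|\widetilde X'-\widetilde X\|_F\le N/\sqrt n$. By Jensen's inequality,
$$\log L(\widetilde X')\ge\log L(\widetilde X)-\frac1{2t}\operatorname{tr}\big\{(\widetilde X'^{\mathsf T}\widetilde X'-\widetilde X^{\mathsf T}\widetilde X)\Sigma\big\}\ge-C(1+N^2).$$
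By Gaussian isoperimetry, this neighborhood of $\mathcal A$ has probability tending to one as $N\to\infty$, uniformly in $n$, $h$ and $\xi$. Lemma 5 now shows that $\Pi_t\{q_X(y)<e^{F-N}\}\to0$ as $N\to\infty$, uniformly in large $n$. By uniqueness of the state,
$$\Pi_t(E_n)\le e^N\mathbb P_G(E_n)+\Pi_t\{q_X(y)<e^{F-N}\}.$$
Let $n\to\infty$ and then $N\to\infty$. ∎

### A.4 The lower bound

**Proof of Theorem 3.** Draw $\omega_0=(X,h,\xi)$ from $\Pi_0/\Pi_0(\mathcal G_0)$, and set $\beta=m(h)$. This state lies over $y_0=X\beta$. Let $(y_t)$ be a standard Brownian motion started at $y_0$, with increments independent of $\omega_0$, and set $y=y_{\sigma^2}$. This defines $\mathbb P^\sharp$, and (1.1) holds.

By the implicit function theorem, $\omega_0$ continues uniquely to a path of good states $\omega_t$ over $y_t$, up to a stopping time $\zeta$. We call such a path a *good lift*. Put $\zeta=\infty$ if the lift exists on all of $[0,\sigma^2]$. Write $\mathcal I_t=\int_0^t\mathcal E(\omega_u)\,du$.

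*Step 1: a Feynman–Kac inequality.* We claim that, for $\varphi\ge0$,
$$\mathbb E^\sharp\big[\varphi(\omega_t)e^{\mathcal I_t}1\{t<\zeta\}\big]\le C\int\varphi\,d\Pi_t.\tag{A.13}$$
The left side, multiplied by $\Pi_0(\mathcal G_0)$, is the integral of
$$\sum_{\text{good lifts on }[0,t]}e^{F(\omega_0)+\mathcal I_t}\varphi(\omega_t)$$
over Gaussian $X$ and over Brownian paths with Lebesgue initial measure. This path measure is invariant under time reversal. We may therefore index the lifts by $\omega_t$ and run the Brownian motion backward from $y_t$.

By (A.7) and Itô's formula,
$$u\mapsto\exp\Big\{F(\omega_{t-u})+\int_{t-u}^t\mathcal E(\omega_{u'})\,du'\Big\}$$
is a nonnegative local martingale for as long as the backward lift remains good. Its expectation at $u=t$, on the event that the lift survives, is at most $e^{F(\omega_t)}$. Integrating over $\omega_t$ and using $\Pi_0(\mathcal G_0)\ge c$ proves (A.13).

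*Step 2: the accumulated potential is of order one.* Let
$$g(t)=\mathbb E^\sharp\int_0^{t\wedge\zeta}|\mathcal E(\omega_u)|\,du,$$
which is finite because $|\mathcal E|\le Cn$ on good states. Apply (A.13) with $\varphi=e^{c|\mathcal E|}$. Lemma 5 and the inequality $z\le e^z$ give
$$\mathbb E^\sharp\big[\{c|\mathcal E(\omega_t)|+\mathcal I_t\}1\{t<\zeta\}\big]\le C.$$
Thus $cg'(t)\le C+g(t)$ for almost every $t$, and Gronwall's inequality gives $g(\sigma^2)\le C$. The event
$$\Omega_N=\Big\{\int_0^{\sigma^2\wedge\zeta}|\mathcal E(\omega_u)|\,du\le N\Big\}$$
therefore has probability at least $1-C/N$. By (A.13),
$$\mathbb P^\sharp\{\Omega_N,\ t<\zeta,\ \omega_t\in E\}\le Ce^N\Pi_t(E).\tag{A.14}$$

*Step 3: the lift survives.* On good states, $\|J^{-1}\|\le C$. Indeed, if $J(v,w)=(e_1,e_2)$, the bound on $K^{-1}$ controls $D^{1/2}v$ and $w$, and then $v=Dv+\tau(e_1+X^{\mathsf T}w)$. Near a good state, $J$ is $C$-Lipschitz in $h$ and $C\sqrt n$-Lipschitz in $t$. The time derivative of the left sides of (A.5) has norm $O(\sqrt n)$.

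Divide $[0,\sigma^2]$ into $n^2$ equal intervals. With probability tending to one, $y_t$ moves by at most $n^{-1/4}$ on each of them. Suppose the state at the start of such an interval lies in $\mathcal G_t^\circ$. By the implicit function theorem and the preceding bounds, the lift extends across the interval and moves by $O(n^{-1/4})$. Every quantity in the definition of goodness changes by $o(1)$, so the lift remains good.

Applying (A.14) and Lemma 5 at the grid points gives
$$\mathbb P^\sharp\{\zeta\le\sigma^2\}\le C/N+Cn^2e^{N-cn}+o(1).$$
Hence $\mathbb P^\sharp\{\zeta\le\sigma^2\}\to0$. Property 1 now follows from (A.14) at $t=\sigma^2$ and Lemma 6.

*Step 4: the mean is spread out.* A path $(y_t)$ has at most one good lift on $[0,\sigma^2]$. Indeed, two lifts agree at $\sigma^2$ by Lemma 6, and the set of times at which they agree is open and closed. Consequently, on $\{\zeta>\sigma^2\}$, the joint density of $(X,y_0,y)$ is at most
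$$Ce^{\bar F(0)+C\eta n}(2\pi\sigma^2)^{-n/2}e^{-\|y-y_0\|^2/(2\sigma^2)},$$
relative to the Gaussian law of $X$ and Lebesgue measure.

Let $\mathcal Y_X$ be the set of $y$ over which there is a good state at time $\sigma^2$. Since $\Pi_{\sigma^2}$ has bounded mass,
$$\mathbb E_X\operatorname{vol}(\mathcal Y_X)\le Ce^{-\bar F(\sigma^2)+C\eta n}.$$
Also, $\|y-y_0\|^2\ge(1-\eta)n\sigma^2$ with probability tending to one. If $\bar r(\widehat C)\le r$, then $\operatorname{vol}(\widehat C)\le(2\pi\mathrm er^2)^{n/2}$. Integrate first over $y_0\in\widehat C(X,y)$, and then over $y\in\mathcal Y_X$ and $X$. This gives
$$\mathbb P^\sharp\{X\beta\in\widehat C,\ \bar r(\widehat C)\le r\}\le C(r/\sigma)^ne^{\bar F(0)-\bar F(\sigma^2)+C\eta n}+o(1).$$
By (A.9), the first term equals $(r/r_*)^ne^{C\eta n+o(n)}$. It tends to zero if $\eta$ was chosen small enough. ∎

**Proof of Theorem 2.** Since $\tau(t)\ge\tau_\circ$, we have $r_*>0$. Suppose that $\mathbb P_G\{\bar r(\widehat C)\le r\}\to1$ along a subsequence. By property 1 of Theorem 3, the same holds under $\mathbb P^\sharp$. Property 2 then gives $\mathbb P^\sharp\{X\beta\in\widehat C\}\to0$ along that subsequence.

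Property 1 also shows that the $o(1)$ in (1.2) tends to zero in $\mathbb P^\sharp$-probability. Conditioning on $(X,\beta)$ gives $\mathbb P^\sharp\{X\beta\in\widehat C\}\ge1-\alpha-o(1)$, a contradiction. ∎

### A.5 The phase transition

**Proof of Corollary 4.** If $\delta>\delta_{\rm AMP}$, then $\tau(t)\le t/(1-\delta_{\rm AMP}/\delta)$. Hence $r_*=0$, and Theorem 1 applies.

Condition (A) and $\delta_{\rm AMP}$ are unchanged by shifting and rescaling $G$. We may therefore take $G$ to be Bernoulli$(\rho)$. Put $Q(\tau)=\operatorname{mmse}(\tau)/\tau$ and
$$k(z)=\frac{\rho(1-\rho)}{(1-\rho)e^{-z/2}+\rho e^{z/2}},\qquad \bar k(z)=\int_{-z}^zk.$$
Substitute $z=(h-1/2)/\tau$ in the integral defining the mmse, and integrate by parts. For any constant $q>0$, this gives
$$Q(\tau)-q=\sqrt{\frac\tau{2\pi}}\,e^{-1/(8\tau)}\int_0^\infty\{z\bar k(z)-2q\cosh(z/2)\}\,e^{-\tau z^2/2}\,dz.$$

The function $k$ is log-concave, and so is $\bar k$ by Prékopa's theorem. Thus $z\bar k(z)/\cosh(z/2)$ is log-concave, and the integrand changes sign at most twice. The number of real zeros of a Laplace transform, counted with multiplicity, is at most the number of sign changes of its integrand (Pólya and Szegő 1976, Part V). Also, $Q$ tends to zero at $0$ and at $\infty$.

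It follows that, for $q<\sup Q$, the equation $Q=q$ has exactly two roots. Both are simple, and they lie on opposite sides of the maximizer. Let $\tau_\circ$ be the larger root for $q=\delta$. On $[\tau_\circ,\infty)$ we then have $Q\le\delta$ and $Q'<0$. Hence
$$T'=1-Q/\delta-\tau Q'/\delta>0$$
there, which is (A). Theorem 2 gives the last assertion. ∎

**Proof of Corollary 5.** Every sequence in $\mathscr B(s,b_0)$ has a subsequence with a limit $G$, and $G(\{0\})\ge1-\rho$. If $\delta>M(\rho)$, then $r_*=0$ for this $G$, and Theorem 1 applies.

If $\delta<M_2(\rho)$, lower semicontinuity gives $\rho'<\rho$ with $\delta<M_2(\rho')$. Let $G$ put mass $\rho'$ at $b$ and the rest at zero, where $b\le b_0$ satisfies (B). Then $\mathbb P_G\{\beta\in\mathscr B(s,b_0)\}\to1$, so an honest set that shrinks would contradict Corollary 4.

By scaling, $M(\rho)$ is the largest Bayes risk for estimating a normal mean of unit variance over priors with mass at least $1-\rho$ at zero. Likewise, $M_2(\rho)$ is the largest risk over priors with mass $1-\rho$ at zero and $\rho$ at one other point. Both are asymptotic to $2\rho\log(1/\rho)$ (Donoho et al. 1992; Donoho and Johnstone 1994). ∎

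### A.6 Competing methods

**Proof of Theorem 6.** Work on the event $\|X\|\le C_0$, and let $h=\beta+(\sigma/C_0)Z$. We can generate $y$ as $Xh$ plus independent Gaussian noise with covariance $\sigma^2(I-XX^{\mathsf T}/C_0^2)$. Given $(X,h,y)$, the coordinates of $\beta$ are independent.

Take conditionally independent copies $\beta^1,\ldots,\beta^{2k}$, and put
$$v=\sum_{i=1}^k(\beta^{2i-1}-\beta^{2i}),\qquad \mathcal K=\widehat C-\widehat C.$$
By Jensen's inequality and convexity, $Xv\in k\mathcal K$ with probability at least $(1-\alpha)^{2k}-o(1)$.

The $v_j$ are i.i.d. and independent of $X$, and $\mathbb P\{|v_j|\ge1\}\to1$ as $k\to\infty$. Fix $k$ so that $\mathcal J=\{j:|v_j|\ge1\}$ has at least $(1+c)n$ elements with high probability. By a union bound, for small $c'$, the smallest singular value of $X_{\mathcal J}$ stays above $c$ after the deletion of any $c'n$ columns, with high probability. For every $w\in\mathbb R^n$, at least $\lfloor c'n\rfloor$ indices $j\in\mathcal J$ then satisfy $|\langle w,X_j\rangle|\ge c\|w\|/\sqrt n$.

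Now condition also on the $|v_j|$. The signs of $v$ are independent and uniform. On an event of probability at least $c$, the preceding properties hold and the conditional probability of $Xv\in k\mathcal K$ is at least $c$. We work on this event.

For $w$ in the polar of $\mathcal K$, the Erdős–Littlewood–Offord inequality gives
$$c\le\mathbb P\{|\langle w,Xv\rangle|\le k\}\le C(\|w\|^{-1}+n^{-1/2}).$$
Thus $\|w\|\le C$, and the gauge $\|\cdot\|_{\mathcal K}$ is $C$-Lipschitz. Talagrand's concentration inequality for convex Lipschitz functions of independent signs gives $\mathbb E\|Xv\|_{\mathcal K}\le C$.

By the contraction principle, $\mathbb E\|X_{\mathcal J}U\|_{\mathcal K}\le C$ for $U$ uniform on $[-1,1]^{\mathcal J}$. The law of $U$ is at most $C^p$ times the standard Gaussian law, so $X_{\mathcal J}U$ has density at most $C^n$. Markov's inequality gives $\operatorname{vol}(\mathcal K)\ge c^n$. The Rogers–Shephard inequality $\operatorname{vol}(\mathcal K)\le4^n\operatorname{vol}(\widehat C)$ completes the proof. ∎

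**Proof of Theorem 7.** Use the countable family of statistics
$$S=\|y\|^2/n,\qquad S^{(q)}=p^{-1}\sum_j\cos(qX_j^{\mathsf T}y),\quad q\in\mathbb Q.$$
Let $\widetilde B$ be the set of $\theta\in\mathbb R^p$ accepted by the two-sided tests as in (2.1), with probabilities now computed under the joint law of $(X,y)$ at $\beta=\theta$. Then $\widetilde C=X\widetilde B$ has the stated coverage.

Put $v=\sigma^2+\|\theta\|^2/n$. At $\beta=\theta$ we have $nS/v\sim\chi_n^2$ and
$$X^{\mathsf T}y\mid y\ \sim\ \mathcal N_p\Big(\frac Sv\theta,\ S\Big(I-\frac{\theta\theta^{\mathsf T}}{nv}\Big)\Big).$$
For bounded $v$, this vector can be coupled within distance $O_p(1)$ of $\theta+\sqrt vZ$. Hence, uniformly over such $\theta$,
$$S^{(q)}=e^{-q^2v/2}\,p^{-1}\sum_j\cos(q\theta_j)+O_p(n^{-1/2}).$$

Under $\mathbb P_G$, it follows that, in probability and uniformly over $\theta\in\widetilde B$,
$$\|\theta\|^2/p\to\mathbb E\beta_0^2,\qquad p^{-1}\sum_j\cos(q\theta_j)\to\mathbb E\cos(q\beta_0)\quad\text{for each }q\in\mathbb Q.$$
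The empirical law of the $|\theta_j|$ therefore converges in $\mathcal W_2$ to the law of $|\beta_0|$. Since $G(\{0\})>1-\delta$, there is $\gamma<1$ such that every $\theta\in\widetilde B$ is within $o_p(\sqrt n)$ of a vector with at most $\gamma n$ nonzero entries.

Thus $\widetilde C$ is covered by at most $2^p$ sets. Each is the product of a ball of radius $O_p(\sqrt n)$ in $\lceil\gamma n\rceil$ dimensions and a ball of radius $o_p(\sqrt n)$ in the remaining dimensions. Their union has volume radius $o_p(1)$. ∎
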